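# Autonomous Groups Can Learn Their Best Equilibrium in Unknown Multi-Agent Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Leike, Taylor and Fallenstein constructed agents that approach *some* Nash equilibrium in every unknown computable multi-agent environment. We ask whether agents can learn the *best* one. Call a group *autonomous* if outsiders cannot affect what its members perceive, and each member can influence every other member with bounded delay and non-vanishing strength. For any countable class of environments we construct one profile of policies with two properties in every environment of the class. First, the expected gain from deviating tends to zero outside a fixed set of time steps, which can be given density zero under geometric discounting. Second, every autonomous group asymptotically earns at least the total reward of its best continuation equilibrium. The environments need not be Markov or ergodic, and the agents have only private observations and private randomness. Every repeated game has an autonomous group, and for the class of computable environments the policies are limit computable. Neither autonomy nor the exceptional time steps can be dropped. Finally, we prove that reflective-oracle-computable agents cannot achieve this guarantee on their own class.

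## 1 Introduction

Several reinforcement learning agents share an environment that none of them knows. Each sees only its own actions and percepts. Kalai and Lehrer [KL93] showed that Bayesian players of a repeated game approach equilibrium if their priors contain a *grain of truth* about each other. Leike, Taylor and Fallenstein [LTF16] built such priors from reflective oracles. They deduced that Thompson sampling agents become $\varepsilon$-best responses to each other in every unknown computable environment. This result was developed further in [WHLT25] and extended to model-free agents in [KL26].

These theorems do not say which equilibrium is played. Take the prisoner's dilemma that motivates [LTF16]:

| | C | D |
|---|---|---|
| C | 3/4, 3/4 | 0, 1 |
| D | 1, 0 | 1/4, 1/4 |

Agents who defect forever satisfy the conclusion of every theorem above. Yet for sufficiently patient agents there is an equilibrium that pays three times as much. A theory of ideal multi-agent learning should tell us whether they can find it.

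Selection results are known for stationary models. Pradelski and Young [PY12] select the welfare-maximizing pure equilibrium of a normal-form game under an interdependence condition. There are related results for stochastic games with an observed state, assuming common interests [YAY19], a finite horizon [ZZO+24], or an additional feedback bit [KDS26]. Such methods rely on meeting the same game again and again. In a general environment no situation need recur, and the agents may disagree forever about which environment they are in.

In this paper we solve the selection problem for autonomous groups in any countable class of general environments (Theorem 7). Outside a fixed set of time steps, all agents become $\varepsilon$-best responses with probability tending to one. Every autonomous group also does as well as in its best continuation equilibrium. The comparison ranges over all equilibria, including those that randomize and depend on entire private histories. The agents are not told which groups are autonomous. In a repeated game with arbitrary private monitoring an autonomous group always exists, so asymptotically no equilibrium is better for everyone.

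This cannot be achieved inside the reflective class of [LTF16]. An environment that can run the agents' policies can force them to miscoordinate (Theorem 17). It can even steer asymptotically optimal agents to any prescribed computable equilibrium of a normal-form game (Theorem 18). The self-reference that supplies a grain of truth therefore obstructs equilibrium selection.

The main idea is to explore *jointly*. The agents run rare experiments until no joint policy could teach any of them much. One possible joint policy is for an agent to signal its posterior to another. When this too has become uninformative, the two posteriors must nearly agree. Agreement then forces the best equilibrium of the Bayesian mixture to be nearly best in the true environment.

Exploration driven by information gain comes from single-agent learning [LH14, CCH19]. Our agreement argument descends from [Aum76, GP82, Aar05]. Changing an equilibrium on an event that is almost common knowledge follows an idea of Monderer and Samet [MS89].

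## 2 Multi-Agent Environments

### 2.1 Preliminaries

We use the model of [LTF16, Sec. 4]. There are $n$ agents, a finite action set $\mathcal A$ and a finite percept set $\mathcal E$. Every percept contains a rational reward in $[0,1]$. An *environment* and a *policy* are functions
$$\sigma:(\mathcal A^n\times\mathcal E^n)^*\times\mathcal A^n\to\Delta(\mathcal E^n),\qquad \pi_i:(\mathcal A\times\mathcal E)^*\to\Delta\mathcal A .$$
The agents of a *profile* $\pi=(\pi_1,\dots,\pi_n)$ randomize independently. We write $r_t^i$ for agent $i$'s reward at time $t$. A *repeated game* is an environment whose percept distribution depends only on the current actions.

The probability of a history is a product of one factor for the environment and one *realization weight* for each agent. Choosing privately between two policies is equivalent to a single policy whose realization weights are the corresponding convex combination [Kuh53]. All mixtures of policies are meant in this sense.

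Fix a discount function $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{s\ge t}\gamma_s<\infty$, where $\gamma$ and $\Gamma$ are computable. Let
$$U_t^i(\sigma,\pi):=\frac1{\Gamma_t}\,\mathbb E_\sigma^\pi\Big[\sum_{s\ge t}\gamma_sr_s^i\Big].$$

**Definition 1 (Regret and Continuation Equilibria).** The *regret* of agent $i$ at time $t$ is
$$R_t^i(\sigma,\pi):=\sup_{\pi_i'}U_t^i\big(\sigma,(\pi_i',\pi_{-i})\big)-U_t^i(\sigma,\pi),$$
where $\pi_i'$ ranges over the policies that agree with $\pi_i$ before time $t$. The set $\mathrm{Eq}_t(\sigma,\pi)$ of *continuation equilibria* consists of the profiles $\rho$ that agree with $\pi$ before time $t$ and have $R_t^i(\sigma,\rho)=0$ for all $i$.

By Markov's inequality, $\pi_i$ fails to be an $\varepsilon$-best response at time $t$ with probability at most $R_t^i/\varepsilon$. Continuation equilibria exist as limits of equilibria of finite truncations [FL83]. As with asymptotic optimality, we compare from the present situation onward, because earlier mistakes may be irreversible.

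**Definition 2 (Schedule).** A *schedule* is a computable sequence $1=t_1<s_1<t_2<s_2<\cdots$ with
$$s_m-t_m\ge m\quad\text{and}\quad \Gamma_{t_{m+1}}/\Gamma_{s_m}\le2^{-m}.$$
*Epoch* $m$ consists of its *main part* $T_m:=[t_m,s_m)$ and its *buffer* $[s_m,t_{m+1})$. The *welfare* of a group $G$ in epoch $m$ is
$$W_m^G(\sigma,\pi):=\sum_{i\in G}\mathbb E_\sigma^\pi[\bar r^i],\qquad \bar r^i:=\frac1{|T_m|}\sum_{t\in T_m}r_t^i .$$

Under geometric discounting we may take $|T_m|=m^2$ and buffers of length $O(m)$. The buffers then have density zero. We call this the *quadratic schedule*.

### 2.2 Autonomous Groups

**Definition 3 (Reaching).** Agent $i$ *reaches* agent $j\ne i$ in $\sigma$ iff there are $L\in\mathbb N$ and $c>0$ with the following property. For every $t$ there are profiles $\alpha^0,\alpha^1$ that differ only in $i$'s policy, and a $[0,1]$-valued function $f$ of $j$'s history of length $t-1+L$. After every possible history of length $t-1$, the expectation of $f$ is at least $\frac12+c$ if play continues with $\alpha^1$, and at most $\frac12-c$ if it continues with $\alpha^0$.

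**Definition 4 (Autonomous Group).** A nonempty set of agents $G$ is *closed* in $\sigma$ iff, for each $j\in G$, any two profiles that agree on $G$ induce the same distribution on $j$'s histories. It is *autonomous* iff it is closed and each member reaches every other member.

The set of all agents is always closed. It is autonomous, for example, if actions are publicly observed and $|\mathcal A|\ge2$.

**Lemma 5 (Amplification).** If $i$ reaches $j$ with constants $L,c$, then after any possible history $i$ can send $j$ one bit in $NL$ steps with error probability at most $e^{-2c^2N}$. Reaching is transitive among distinct agents.

*Proof.* Use Definition 3 on $N$ consecutive intervals, and let $j$ decode $1$ iff the average value of $f$ exceeds $\frac12$. The Azuma–Hoeffding inequality gives the bound. For transitivity, let $j$ forward the decoded bit, with error at most $\frac18$ on each link. ∎

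**Proposition 6 (Autonomy in Repeated Games).** Every repeated game has an autonomous group.

*Proof.* By transitivity there is a nonempty set $G$ of mutually reaching agents, none of whom is reached by an outsider. It suffices to show that the joint distribution of $G$'s percepts in one step depends only on $G$'s actions.

Otherwise, there are two action profiles that differ only for one outsider $i$, under which some set $B$ of percept tuples of $G$ has probabilities $P_1>P_0$. Let $i$ choose between these profiles according to a bit. Then let all members send their percepts to a fixed $j\in G$. By Lemma 5 a bounded number of steps suffices for total error at most $(P_1-P_0)/4$. On the decoded tuple, $j$ evaluates
$$f:=\tfrac12+\tfrac12\big(\mathbf 1_B-\tfrac12(P_0+P_1)\big).$$
Thus $i$ reaches $j$ with $c=(P_1-P_0)/8$, a contradiction. ∎

### 2.3 Learning the Best Equilibrium

The following theorem is our main result. Its proof occupies Sections 3 and 4.

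**Theorem 7 (Equilibrium Selection).** For every sequence of environments $\sigma_1,\sigma_2,\dots$ and every schedule there is a profile $\pi$ such that the following hold for each $\sigma$ in the sequence.

(a) For every agent $i$, $\ \max_{t\in T_m}R_t^i(\sigma,\pi)\to0$ as $m\to\infty$.

(b) For every group $G$ that is autonomous in $\sigma$,
$$\liminf_{m\to\infty}\Big(W_m^G(\sigma,\pi)-\sup_{\rho\in\mathrm{Eq}_{t_m}(\sigma,\pi)}W_m^G(\sigma,\rho)\Big)\ge0 .$$

The profile is computable from any Turing oracle that computes $\sigma_k$ uniformly in $k$.

Hence if $\sigma$ has an autonomous group, then for every $\varepsilon>0$ and all large $m$, no continuation equilibrium raises every agent's expected average reward on $T_m$ by $\varepsilon$.

We recall that a *reflective oracle* $O$ answers queries about the probability $x$ that a probabilistic machine with access to $O$ outputs $1$. For a machine that halts almost surely and a rational $p$, it answers $1$ if $x>p$, answers $0$ if $x<p$, and may randomize if $x=p$. Policies and environments sampled by such machines are called *$O$-computable*. A limit computable reflective oracle exists [LTF16, Thm. 6].

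**Corollary 8 (Limit Computable Selection).** Let $O$ be a limit computable reflective oracle. For every schedule there is a limit computable profile that satisfies (a) and (b) in every $O$-computable environment, and so in every computable one.

*Proof.* The $O$-computable environments are enumerated by completing each machine through binary search with $O$ [LTF16, Secs. 2.2 and 3.2]. A completed probability is the expected limit of this search. It is determined to within $2^{-N}$ by the distribution of the first $N$ answers, which is a polynomial in finitely many values of $O$. So the halting oracle computes the enumeration, and Theorem 7 applies. ∎

**Corollary 9 (Repeated Games).** Assume geometric discounting and the quadratic schedule. For every repeated game $\sigma$ in the sequence there is a nonempty group $G$ such that every Nash equilibrium $\rho$ of the discounted game satisfies
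$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_{i\in G}\mathbb E_\sigma^\pi[r_t^i]\ \ge\ \liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_{i\in G}\mathbb E_\sigma^\rho[r_t^i].$$
Any autonomous group can serve as $G$.

*Proof.* Proposition 6 supplies $G$. Starting $\rho$ afresh at time $t_m$ is a continuation equilibrium, so (b) applies to it. The buffers have density zero and $t_{m+1}/t_m\to1$, so we may average over epochs. ∎

**Example 10 (Prisoner's Dilemma).** Consider the game of Section 1, with each agent observing only its own reward, and a geometric discount factor of at least $1/3$. The two agents form an autonomous group. Grim trigger is an equilibrium with total reward $3/2$, while every outcome other than (C, C) has total reward at most $1$. With the quadratic schedule, the agents of Corollary 8 therefore cooperate in an expected fraction of steps that tends to $1$.

## 3 Joint Exploration

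### 3.1 Notation

Draw an index $J$ with $\mathbb P(J=k)=w_k:=2^{-k}$ and let the agents act in $\sigma_J$. Write $X_k$ for the indicator of $J=k$.

We define $\pi$ one epoch at a time. Fix $m$ and suppose that $\pi$ is defined before time $t_m$. An agent's *type* is its history at the start of the epoch. A *plan* specifies all policies for the steps of the epoch. We write $\mathbb E^\rho$ for expectation over $J$ and the history when the plan is $\rho$. The superscript is omitted for quantities determined by $J$ and the types. An *$i$-statistic* is a $[0,1]$-valued function of $i$'s history at the end of the epoch.

Let $p_k^i$ be the posterior probability of $J=k$ given $i$'s type, and $0$ for types of probability zero. Define
$$d_{k,i}(\rho):=\sum_h\big|\mathbb E^\rho[(X_k-p_k^i)\mathbf 1_h]\big|,\qquad D_m(k,i):=\max_\rho d_{k,i}(\rho),$$
where $h$ ranges over $i$'s histories at the end of the epoch. Thus $d_{k,i}(\rho)$ is the expected absolute change of $p^i_k$ during the epoch. For every plan $\rho$ and every $i$-statistic $f$,
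$$\big|\mathbb E^\rho[X_kf]-\mathbb E^\rho[p_k^if]\big|\le D_m(k,i).\tag{1}$$

Computability is understood relative to the oracle in Theorem 7. The plans form a finite product of simplices, so we can compute maxima and minima of computable functions on them. Possibly null types cause no difficulty for $d_{k,i}$, since each type contributes at most its probability. A *test* of an inequality $x\le\eta$ is a computation that accepts if $x\le\eta/2$, rejects if $x>\eta$, and may do either in between. All agents perform the same deterministic computations. Constants in $O(\cdot)$ depend only on $n$.

### 3.2 Learning About All Plans

The agents have no common coin with which to start a joint experiment. The next lemma shows that private coins suffice.

**Lemma 11 (Joint Exploration).** Suppose that in each epoch a *base plan* $\beta$ with rational probabilities is computed from the part of $\pi$ defined so far. Then we can define $\pi$ so that in epoch $m$ each agent follows $\beta$ with probability at least $1-\delta_m$, where $\delta_m\to0$, and
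$$D_m(k,i)\to0\quad\text{for all }k,i.$$

*Proof.* Enumerate the *tasks* $(k,i,N)$, with $N\ge1$, by numbers $z=1,2,\dots$. In epoch $m$, call a task $z\le m$ *active* if the test of $D_m(k,i)\le2/N$ rejects. If no task is active, play $\beta$ and put $\delta_m:=0$. Otherwise *serve* the least active task $z$. If this is the $\nu$-th time it is served, put
$$\delta=\delta_m:=(z\nu)^{-1/(2n)}.$$

Find a rational plan $\rho$ with $d_{k,i}(\rho)>1/N$, and let $\mu_j:=(1-\delta)\beta_j+\delta\rho_j$. For a set of agents $I$, let $\beta[I]$ be the plan that uses $\mu_j$ for $j\in I$ and $\beta_j$ otherwise. In terms of realization weights,
$$\rho_j=\delta^{-1}\mu_j-(\delta^{-1}-1)\beta_j .$$
Multiplying these identities expresses $\mathbb E^\rho$ as a linear combination of the $\mathbb E^{\beta[I]}$. The absolute values of the coefficients sum to $(2/\delta-1)^n\le(2/\delta)^n$. By the triangle inequality some $I$ satisfies
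$$d_{k,i}(\beta[I])>(\delta/2)^n/N .$$
Find such an $I$ and play $\beta[I]$.

Under the resulting profile, the values of $p_k^i$ at times $t_1,t_2,\dots$ form a martingale in $[0,1]$. Its expected squared increments sum to at most $1$. By Jensen's inequality, the $\nu$-th service of task $z$ contributes at least $4^{-n}/(N^2z\nu)$ to this sum. Since the harmonic series diverges, each task is served finitely often.

By induction on $z$, each task is active only finitely often. Hence $D_m(k,i)\to0$. No pair $(z,\nu)$ occurs twice, so $\delta_m\to0$. ∎

The lemma holds for any choice of base plans, and $D_m$ depends only on earlier epochs. We may therefore use $D_m$ when choosing the base plan of epoch $m$.

### 3.3 Agreement

Let $K=K_m$ be the largest integer in $[1,m]$ for which the tests of
$$\sum_{k\le K}D_m(k,i)\le\eta:=K^{-6}\qquad(i=1,\dots,n)\tag{2}$$
all accept. If there is none, take $K=1$, for which (2) holds trivially. By Lemma 11, $K_m\to\infty$.

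For each nonempty group $G$, let $H_G$ be the set of $k\le K$ for which tests of the following two conditions accept.

- **(C1)** For $j\in G$, the $\sigma_k$-expectation of any $j$-statistic differs by at most $\eta$ between any two plans that agree on $G$.
- **(C2)** For distinct $i,j\in G$ there are plans $\alpha^0,\alpha^1$ that differ only in $i$'s policy, and a $\{0,1\}$-valued $j$-statistic $f$, such that $\mathbb P_{\sigma_k}^{\alpha^b}(f\ne b)\le\eta$ for $b=0,1$.

**Lemma 12 (Recognizing Autonomy).** If $G$ is autonomous in $\sigma_k$, then $k\in H_G$ for all large $m$.

*Proof.* Eventually $k\le K$. Condition (C1) holds with error $0$. By Lemma 5, condition (C2) holds with an error exponentially small in $m$, whereas $\eta\ge m^{-6}$. ∎

**Lemma 13 (Agreement).** Let $H\subseteq H_G$ and $p^i:=\sum_{k\in H}p_k^i$. Then $\mathbb E[(p^i-p^j)^2]\le14\eta$ for all $i,j\in G$. Consequently,
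$$\mathbb E\Big[\max_{i\in G}p^i-\min_{i\in G}p^i\Big]=O(K^{-3}).$$

*Proof.* Let $i\ne j$ and $k\in H$, and take $\alpha^0,\alpha^1,f$ from (C2). Let $\alpha$ be the plan in which $i$ follows $\alpha^1_i$ with probability $p^i$ and $\alpha^0_i$ otherwise. For $Y\in\{X_k,p_k^j\}$ we have
$$\mathbb E^\alpha[Yf]=\mathbb E^{\alpha^1}[Yp^if]+\mathbb E^{\alpha^0}[Y(1-p^i)f],$$
and therefore
$$\big|\mathbb E^\alpha[Yf]-\mathbb E[Yp^i]\big|\le\mathbb E^{\alpha^1}[Y(1-f)]+\mathbb E^{\alpha^0}[Yf].$$
For $Y=X_k$ the right side is at most $2w_k\eta$. By (1), for $Y=p_k^j$ it is at most $2w_k\eta+2D_m(k,j)$. Applying (1) also to $\alpha$ gives
$$\big|\mathbb E[(X_k-p_k^j)p^i]\big|\le4w_k\eta+3D_m(k,j).$$
Now sum over $k\in H$, using (2) and $\mathbb E[X_kp^i]=\mathbb E[p_k^ip^i]$. This yields $\mathbb E[(p^i-p^j)p^i]\le7\eta$. Adding the same inequality with $i$ and $j$ exchanged proves the first claim. The second follows from the Cauchy–Schwarz inequality. ∎

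Put $X_G:=\sum_{k\in H_G}X_k$ and $q_G^j:=\sum_{k\in H_G}p_k^j$. Informally, $q_G^j$ is $j$'s belief that $G$ is autonomous. An agent rarely takes two of its possible groups seriously at once.

**Lemma 14 (Separation).** If $G\ne G'$ and $j\in G\cap G'$, then $\mathbb E[q_G^jq_{G'}^j]\le7K\eta$.

*Proof.* By symmetry we may assume that there is an $i\in G'\setminus G$. Fix $k\in H_{G'}$ and take $\alpha^0,\alpha^1,f$ from (C2) for $i,j$ and $\sigma_k$. Write $q:=q_G^j$ and $\Lambda(Y):=\mathbb E^{\alpha^1}[Yf]-\mathbb E^{\alpha^0}[Yf]$. Then
$$\mathbb E[qp_k^j]=\mathbb E[qX_k]\le\Lambda(qX_k)+2\eta\le\Lambda(qp_k^j)+4\eta\le\Lambda(X_Gp_k^j)+6\eta\le7\eta .$$
The first inequality is (C2), and the next two follow from (1) and (2). The last is (C1) for the environments in $H_G$, since $\alpha^0$ and $\alpha^1$ agree on $G$. Sum over the at most $K$ indices in $H_{G'}$. ∎

## 4 Selecting an Equilibrium

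### 4.1 A Plan for Each Group

For $t\in T_m$ let
$$y_t^i:=\frac1{\Gamma_t}\sum_{t\le s<t_{m+1}}\gamma_sr_s^i .$$
This differs from the full normalized return by at most $2^{-m}$.

A *deviation* of agent $i$ from a plan $\rho$ specifies, for each type of $i$, a time $\tau\in T_m$ and a policy to use from time $\tau$ on. Let $\rho'$ denote the resulting plan. Note that $y_\tau^i$ is an $i$-statistic. For a weight $Y\ge0$ determined by $J$ and the types, define the *weighted regret* and the *score*
$$\hat R^i(Y;\rho):=\max_{\text{deviations}}\Big(\mathbb E^{\rho'}[Yy_\tau^i]-\mathbb E^\rho[Yy_\tau^i]\Big),\qquad S^i(Y;\rho):=\mathbb E^\rho[Y\bar r^i]-K\hat R^i(Y;\rho).$$
We need three properties of these quantities.

1. We have $\hat R^i\ge0$. On nonnegative weights that depend only on $i$'s type, both $\hat R^i$ and $S^i$ are linear in $Y$, because the maximum is taken separately for each type.

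2. By (1) and (2), for $k\le K$,
$$|\hat R^i(X_k;\rho)-\hat R^i(p_k^i;\rho)|\le2\eta,\qquad|S^i(X_k;\rho)-S^i(p_k^i;\rho)|\le(2K+1)\eta.\tag{3}$$

3. If the policies of some types are fixed, the remaining types can be given policies under which their weighted regret is zero. To see this, apply Nash's theorem to the finite game among these types with payoffs $\mathbb E[y_{t_m}^i]$. A deviation from time $\tau$ does not affect earlier rewards. So if it improved $y_\tau^i$ for some type, it would also improve $y_{t_m}^i$.

For each nonempty group $G$, compute a rational plan $\beta^G$ that maximizes $\sum_{i\in G}S^i(1;\cdot)$ over all plans to within $1/K$. This optimizes an average over all environments. The next lemma shows that it also optimizes each environment in $H_G$ separately.

**Lemma 15 (From the Mixture to the Truth).** We have $\sum_{i\in G}\hat R^i(1;\beta^G)\le(n+1)/K$. Moreover, for $k\in H_G$ and every plan $\rho$ that agrees with $\beta^G$ outside $G$,
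$$\sum_{i\in G}S^i(X_k;\beta^G)\ge\sum_{i\in G}S^i(X_k;\rho)-O(1/K).$$

*Proof.* By property 3 some plan has nonnegative total score. So $\beta^G$ has total score at least $-1/K$. Its reward terms sum to at most $n$, which gives the first claim.

For $\lambda\in[0,1]$ let $Y_\lambda^i$ be the indicator of $p_k^i>\lambda$. Let $\rho^\lambda$ be the plan in which $i\in G$ uses $\rho_i$ when $Y_\lambda^i=1$, and all other types follow $\beta^G$. Let $B_\lambda$ be the event that the $Y_\lambda^i$ with $i\in G$ are not all equal.

Outside $B_\lambda$, either everyone follows $\rho$ or everyone follows $\beta^G$. Comparing the expectations in the definition of the score, for each deviation, gives
$$S^i(1;\rho^\lambda)\ge S^i(Y_\lambda^i;\rho)+S^i(1-Y_\lambda^i;\beta^G)-(2K+1)\,\mathbb P(B_\lambda).$$
Since $\beta^G$ is nearly optimal, property 1 implies
$$\sum_{i\in G}\Big(S^i(Y_\lambda^i;\rho)-S^i(Y_\lambda^i;\beta^G)\Big)\le\frac1K+n(2K+1)\,\mathbb P(B_\lambda).$$
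Integrate over $\lambda$. On the left, $\int_0^1Y_\lambda^i\,d\lambda=p_k^i$. On the right, Lemma 13 with $H=\{k\}$ gives $\int_0^1\mathbb P(B_\lambda)\,d\lambda=O(K^{-3})$. Finally, use (3) to replace $p_k^i$ by $X_k$. ∎

### 4.2 Joining a Group

Each agent must decide from its own history which plan $\beta^G$ to follow. An *assignment* specifies for each type of each agent $j$ either a group $G\ni j$ that the type *joins*, or that the type is *free*. Its *defect* is the least $e$ such that the following hold for every $G$.

- **(A1)** The probability that $X_G=1$ and some member of $G$ does not join $G$ is at most $e$.
- **(A2)** For $j\in G$ and every $j$-statistic $f$, the expectation of $f\cdot\mathbf 1[j\text{ joins }G]$ differs by at most $e$ between any two plans that agree on all types that join $G$.

**Lemma 16 (Consistent Assignments).** There is an assignment with defect $O(1/K)$.

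*Proof.* For $\lambda\in[1/K,2/K]$, let a type of $j$ join $G$ iff $G$ is the unique group containing $j$ with $q_G^j>\lambda$. Let $B$ be the event that one of the following happens:

- two members $i,j$ of some group $G$ have $q_G^i\le\lambda<q_G^j$;
- some agent $j$ belongs to two groups $G\ne G'$ with $q_G^j,q_{G'}^j>\lambda$.

By Lemma 13, the first has probability $K\cdot O(K^{-3})$ on average over $\lambda$. By Lemma 14 and Markov's inequality, the second has probability $O(K^3\eta)$. Fix $\lambda$ with $\mathbb P(B)=O(K^{-2})$. Outside $B$, if one member of $G$ has $q_G^j>\lambda$, then all members join $G$.

For $j\in G$ we have
$$\mathbb P(X_G=1,\ q_G^j\le\lambda)=\mathbb E\big[q_G^j\mathbf 1[q_G^j\le\lambda]\big]\le2/K .$$
Adding $\mathbb P(B)$ proves (A1).

For (A2), let $g:=f/q_G^j$ if $j$ joins $G$, and $g:=0$ otherwise. Then $g/K$ is a $j$-statistic. By (1) and (2), for every plan $\rho$,
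$$\big|\mathbb E^\rho\big[f\cdot\mathbf 1[j\text{ joins }G]\big]-\mathbb E^\rho[X_Gg]\big|\le K\eta .$$
Now pass from one plan to the other in two steps. First change the policies of the members of $G$. Only types that do not join $G$ are affected, so $\mathbb E[X_Gg]$ changes by at most $K\,\mathbb P(B)$. Then change the policies of the outsiders. By (C1) the change is at most $K\eta$. The total error is $O(1/K)$. ∎

### 4.3 Proof of Theorem 7

There are finitely many assignments in each epoch, and their defects are computable. Choose one whose defect is within $1/K$ of the minimum. By Lemma 16 its defect is $O(1/K)$.

Define the base plan $\beta$ as follows. A type that joins $G$ follows $\beta^G$. The free types get rational policies such that $\hat R^i(\mathbf 1[i\text{ is free}];\beta)<1/K$ for all $i$. Such policies exist by property 3 and continuity, and can be found by search. Let $\pi$ be the profile that Lemma 11 builds from these base plans. Every step of the construction is computable.

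Fix $k$, and let $m$ be large enough that $k\le K$.

*Proof of (a).* Let $Y$ be the indicator that $i$ joins $G$. The plans $\beta$ and $\beta^G$ agree on all types that join $G$, and they still do after the same deviation of $i$. By (A2) and Lemma 15,
$$\hat R^i(Y;\beta)\le\hat R^i(Y;\beta^G)+O(1/K)=O(1/K).$$
Summing over the groups containing $i$ and over the free types gives $\hat R^i(1;\beta)=O(1/K)$. By (3) and property 1,
$$\hat R^i(X_k;\beta)\le\hat R^i(p_k^i;\beta)+2\eta=O(1/K).$$

Now let $t\in T_m$, and let $i$ switch to an arbitrary policy at time $t$. With or without this switch, replacing $\pi$ by $\beta$ changes the distribution of the epoch by at most $n\delta_m$ in total variation. Rewards after the epoch contribute at most $2^{-m}$. Hence
$$R_t^i(\sigma_k,\pi)\le O\big(1/(w_kK_m)\big)+2n\delta_m+2^{-m}.$$
The right side does not depend on $t$ and tends to $0$.

*Proof of (b).* Let $G$ be autonomous in $\sigma_k$. By Lemma 12 we may assume that $k\in H_G$. Let $\rho\in\mathrm{Eq}_{t_m}(\sigma_k,\pi)$, and regard it as a plan. In $\sigma_k$, no type of positive probability gains by deviating from $\rho$ at any time $\tau\ge t_m$. Truncation changes a gain by at most $2^{-m}$, so $\hat R^i(X_k;\rho)\le w_k2^{-m}$. Therefore
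$$\sum_{i\in G}S^i(X_k;\rho)\ge w_k\big(W_m^G(\sigma_k,\rho)-nK2^{-m}\big).$$
Since $G$ is closed, the left side does not change when we replace the outsiders' policies in $\rho$ by those of $\beta^G$. Lemma 15 and $\hat R^i\ge0$ now give
$$W_m^G(\sigma_k,\beta^G)\ge W_m^G(\sigma_k,\rho)-nK2^{-m}-O\big(1/(w_kK)\big).$$

By (A1), in $\sigma_k$ all members join $G$ except with probability $O(1/(w_kK))$. Since $G$ is closed, replacing $\beta^G$ by $\beta$ changes its welfare by $O(1/(w_kK))$. Replacing $\beta$ by $\pi$ changes it by at most $n^2\delta_m$. All these errors are independent of $\rho$. They tend to $0$ because $K_m\to\infty$, $K_m\le m$ and $\delta_m\to0$. ∎

## 5 Impossibility Results

### 5.1 Agents with a Grain of Truth

The agents of [LTF16] are $O$-computable, so environments in their class can run them. Binary search with $O$ finds the action probabilities of an $O$-computable policy to any precision. An $O$-computable environment can therefore toss a coin whose bias is any computable function of these probabilities. A single agent survives this by randomizing, but agents who must coordinate do not.

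**Theorem 17 (Reflective Agents Miscoordinate).** Let $n=2$ and $\mathcal A=\{0,1\}$, and let percepts consist of both actions and a reward in $\{0,1\}$. For every reflective oracle $O$ and every $O$-computable policy $\pi_1$ there is an $O$-computable environment with public actions and a common reward such that:

- after every history, some equilibrium pays $1$ in every step;
- for every $\pi_2$, the profile $(\pi_1,\pi_2)$ has expected reward at most $1/2$ in every step.

*Proof.* Let $x$ be the probability that $\pi_1$ plays $1$ after the current history. The reward is $1$ with probability $\min\{1,2(1-x)\}$ if both agents play $1$, and with probability $\min\{1,2x\}$ if both play $0$. It is $0$ if their actions differ.

One of the two probabilities equals $1$. Both agents see the whole history, so a profile can always choose the corresponding action. This profile pays the maximum and is thus an equilibrium. Against $\pi_1$, the two actions of agent 2 yield $x\min\{1,2(1-x)\}$ and $(1-x)\min\{1,2x\}$. Both are at most $1/2$. ∎

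The two agents form an autonomous group. So no $O$-computable profile satisfies Theorem 7(b) in all $O$-computable environments, although by Theorem 7 some profile does.

The next theorem shows that reflective agents cannot even exclude a single computable equilibrium. It applies in particular to the Thompson sampling agents of [LTF16]. The bounds on the payoffs are only a normalization.

**Theorem 18 (Any Equilibrium Can Be Forced).** Suppose that percepts with rewards $0$ and $1$ are available. Let $\pi$ be an $O$-computable profile with $R_t^i(\sigma,\pi)\to0$ for all $i$ and all $O$-computable $\sigma$. Let $u$ be a normal-form game on $\mathcal A^n$ with rational payoffs in $[\frac25,\frac35]$, and let $x^*$ be a computable Nash equilibrium of $u$. Then there is an $O$-computable environment in which
$$\frac1{\Gamma_t}\sum_{s\ge t}\gamma_s\,\mathbb E\big[\|x_s-x^*\|+\|u_s-u\|\big]\to0 .$$
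Here $x_s$ is the profile of action distributions at time $s$, and $u_s$ is the table of expected rewards at time $s$, both given the history.

Under geometric discounting, this says that the stage games converge to $u$ and play converges to $x^*$, in probability. The proof compensates each agent for the others' departures from $x^*$, a device from [MT04, ZFA+23].

*Proof.* Let $x$ be the profile of action distributions of $\pi$ after the current history. For $b\in\mathcal A$ put
$$g_i(b):=u_i(b,x_{-i}^*)+\tfrac1{10}\big(x_i^*(b)-x_i(b)\big),\qquad v_i(b):=g_i(b)-\max g_i+u_i(x^*).$$
After the joint action $a$, give agent $i$ reward $1$ with probability
$$u_i(a)-u_i(a^i,x_{-i})+v_i(a^i),$$
and reward $0$ otherwise. Since $x^*$ is an equilibrium, $\max g_i\le u_i(x^*)+\frac1{10}$. Hence $v_i\in[\frac15,\frac35]$, and the displayed number lies in $[0,\frac45]$. It is Lipschitz in $x$ and equals $u_i(a)$ at $x=x^*$.

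If the others follow $\pi$, then action $b$ gives $i$ the expected reward $v_i(b)$. This depends only on $i$'s own history, and its maximum is always $u_i(x^*)$. So $R_t^i$ is the expected discounted average of the losses
$$\max g_i-\langle x_i,g_i\rangle\ \ge\ \langle x_i^*-x_i,g_i\rangle\ \ge\ \tfrac1{10}\|x_i^*-x_i\|_2^2 .$$
The claim follows from $R_t^i\to0$, Jensen's inequality and the Lipschitz bound. ∎

### 5.2 Buffers and Autonomy

The convergence theorem of [LTF16] holds at all times, whereas Theorem 7(a) omits the buffers. Some exceptions are unavoidable, even in a known environment.

**Proposition 19 (Exceptional Times Are Necessary).** Assume geometric discounting. For every schedule there is a computable environment with three agents, who form an autonomous group, in which no profile satisfies both Theorem 7(b) and $R_t^i\to0$ for all $i$.

*Proof.* Actions are binary. They are public except at the times $t_m-1$, when no action is revealed. For $m\ge2$, let $b$ be agent 3's action at time $t_m-1$. Agents 1 and 2 *win* epoch $m$ iff both play $1-b$ at time $t_m$. Every step of the epoch pays $(1,1,0)$ if they win and $(0,0,1)$ otherwise. The first epoch pays nothing. Total welfare in epoch $m\ge2$ is $1+\mathbb P(\text{win})$.

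The public history constrains only the hidden actions of agent 3. So the probability of a history factorizes over the agents, and their private histories are independent given the public one. Given the public history before time $t_m-1$, let $x$ and $y$ be the probabilities that agents 1 and 2 play $1$ at time $t_m$. Agent 3 can hold their chance of winning to
$$\min\{xy,(1-x)(1-y)\}\le\tfrac14 .$$
At time $t_m-1$, the discount weight of epoch $m$ is bounded away from $0$, and that of later epochs tends to $0$. Thus $R_{t_m-1}^3\to0$ implies $\limsup_m\mathbb P(\text{win})\le\frac14$.

Now let agents 1 and 2 both play, at time $t_m$, the less likely value of $b$ given the public history, with ties broken in favor of $0$. Let all later actions be uniformly random. They win epoch $m$ with probability at least $\frac12$. This is a continuation equilibrium: a deviation by agent 1 or 2 at time $t_m$ loses the epoch, and no single agent can change the winning probability of a later epoch. So (b) fails. ∎

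**Example 20 (Efficiency without Autonomy).** Suppose that agent 1 always receives the same percept, with reward $0$. Agent 2 receives reward $1$ if agent 1 plays an unknown action $b\in\{0,1\}$, and reward $0$ otherwise. Every profile is an equilibrium. In each step, agent 2's expected rewards in the two games sum to $1$. Hence (b) cannot be required of the group of all agents, even in repeated games.

Next, let one initial fair coin decide which agent has which role, and give each agent its own unknown action. This defines four environments. For any profile, there is one of them in which both agents expect an average reward of at most $\frac14$ in infinitely many epochs. An equilibrium gives both $\frac12$. So without an autonomous group, even weak Pareto efficiency among equilibria can be unlearnable.

## 6 Discussion

Agents can learn more than to be in equilibrium. In any countable class of environments, one profile approaches equilibrium outside the buffers and gives every autonomous group the welfare of its best continuation equilibrium (Theorem 7). For computable environments this profile is limit computable, as are the agents of [LTF16] (Corollary 8).

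The two guarantees rest on different kinds of coordination. A reflective oracle may answer a borderline query at random, independently for each agent. This is what allows the agents to belong to their own class. Our agents must resolve borderline choices in the same way, and Theorem 17 shows that efficient agents have to lie outside the reflective class on which they are efficient.

The construction has limitations. The policies are designed together and share an enumeration and a schedule. Convergence is in mean, we give no rates, and the computations are far from practical. It remains open which notion of efficiency can be learned in environments without an autonomous group, and whether the guarantees can be made almost sure.

## A List of Notation

| Symbol | Meaning |
|---|---|
| $t_m$, $T_m$ | start and main part of epoch $m$ |
| $R_t^i$ | agent $i$'s expected gain from deviating at time $t$ |
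| $W_m^G$ | welfare of group $G$ in epoch $m$ |
| $\mathrm{Eq}_t$ | continuation equilibria at time $t$ |
| $w_k$, $X_k$, $p_k^i$ | prior weight, indicator and $i$'s posterior of $\sigma_k$ |
| $D_m(k,i)$ | largest expected change of $p_k^i$ under any plan |
| $\delta_m$ | exploration probability |
| $K$, $\eta$ | penalty on regret and the tolerance $K^{-6}$ |
| $H_G$ | indices of environments in which $G$ passes the autonomy tests |
| $X_G$, $q_G^j$ | indicator and $j$'s posterior of $J\in H_G$ |
| $\hat R^i$, $S^i$ | weighted regret and score of a plan |
| $\beta^G$, $\beta$ | plan of group $G$ and base plan |
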